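# A Sharp √2 Threshold for Training Multi-Label ReLU Networks: Whitened Data and Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with weight decay has a closed-form solution for two-layer ReLU networks on whitened data, and for wide batch-normalized networks, provided that the loss is squared and the labels are scalar or one-hot. For general vector labels, the known exact algorithms take exponential time and the proposed convex relaxation has no approximation guarantee. We show that the best polynomial-time approximation ratio for this problem is $\sqrt2$. Rounding a nuclear-norm program achieves $\sqrt2+\varepsilon$, and achieving $\sqrt2-\varepsilon$ is NP-hard, even at unlimited width. The hardness holds for multi-label classification with $\pm1$ labels, for the squared, hinge and logistic losses, and for every fixed weight decay. For batch-normalized networks of any fixed depth at least three, it holds on arbitrary distinct inputs. For leaky ReLU with slope $\alpha$, the threshold is $\sqrt{2/(1+\alpha^2)}$.

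## 1 Introduction

Overparameterization is expected to make training easy. The most favorable case is the one where the last hidden layer can respond to every sample independently. This happens for two-layer networks on whitened high-dimensional data, and for wide networks with batch normalization. In both settings, convex duality gives the global optimum in closed form for scalar or one-hot labels (Sahiner et al., 2021; Ergen et al., 2022).

Once a sample may carry several labels, these formulas no longer apply. Sahiner et al. (2021) showed that training then becomes a copositive program. Their exact algorithm is exponential in the rank of the data, even after whitening. They proposed a semidefinite relaxation as a heuristic, observed that it is often tight, and left the study of efficient relaxations for vector outputs open. How close to the optimum can a polynomial-time algorithm get?

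We answer this question with matching bounds. Our contributions are the following:

- We round the nuclear-norm relaxation to a ReLU network, losing a factor of at most $\sqrt2$ (Theorem 3.1). This direction is elementary.
- We prove that every smaller constant factor is NP-hard, already for binary labels and the standard losses (Theorems 3.2 and 3.3). This is our main result.
- We obtain the same threshold for deep batch-normalized networks on arbitrary distinct inputs, and for ReLU self-attention on orthonormal tokens (Section 4).

### 1.1 Related Work

**Convex formulations and their complexity.** Pilanci & Ergen (2020) wrote two-layer ReLU training as a convex program. Sahiner et al. (2021) extended this to vector outputs through a constrained nuclear norm, and Ergen et al. (2022) treated batch normalization. Kim & Pilanci (2024) gave approximation guarantees for scalar outputs on random data. The closest hardness result is the factor $\sqrt{84/83}\approx1.006$ of Wang & Pilanci (2023). It encodes Max-Cut in the inputs, and their scalar problem is solvable in polynomial time on orthogonal data. We know of no earlier constant-factor hardness for training on whitened data.

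**Nonnegative PCA.** Checking the dual constraint of our problem is an instance of nonnegative PCA. Bandeira et al. (2020) proved an average-case integrality gap for it and gave evidence of hardness, using mean-zero vectors that are almost nonnegative. Worst-case hardness with a small constant gap is implicit in work on quantum proofs with nonnegative amplitudes by Bassirian et al. (2024), following Jeronimo & Wu (2023). Miyamoto (2026) amplified the gap for two unentangled proofs. Such results hide one good vector in an instance. A tight bound for training needs explicit labels that can be fit almost entirely by hidden good neurons.

**Tools.** Composing a hard subspace with an embedding that separates coordinate vectors from spread vectors is the scheme of Guruswami et al. (2012) and Briët et al. (2015). Our tensorization step is that of Dinur & Steurer (2014). We use secret sharing to make the pairwise statistics of a solution public, as in zero-knowledge proofs (Dwork et al., 1992). Broadbent & Grilo (2020) used this principle to prove hardness of a convex membership problem. Our embedding adapts the pattern of McFarland's (1973) difference sets.

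## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm and $\circ$ for the entrywise product. The positive and negative parts of a vector are $r_+,r_-\ge0$, and its *imbalance* is
$$\Delta(r):=\|r_+\|^2-\|r_-\|^2=\sum_i r_i|r_i|.$$
Fix rationals $\alpha\in[0,1)$ and $\beta>0$, and set
$$\sigma(s):=\max\{s,\alpha s\},\qquad \rho:=\sqrt{2/(1+\alpha^2)}.$$
ReLU is the case $\alpha=0$, $\rho=\sqrt2$.

We are given inputs $X\in\mathbb R^{n\times d}$ and labels $Y\in\{\pm1\}^{n\times c}$. The loss is $\mathcal L(Z,Y):=\sum_{i,j}\ell(Y_{ij}Z_{ij})$, where $\ell(s)$ is one of
$$\tfrac12(1-s)^2,\qquad (1-s)_+,\qquad \log(1+e^{-s}).$$
The data are *whitened* if $XX^\top=I_n$. A two-layer network outputs $\sum_{j\le m}\sigma(Xw_j)v_j^\top$. On whitened data, $a_j=Xw_j$ satisfies $\|a_j\|\le\|w_j\|$, and every $a_j$ is realized with equality by $w_j=X^\top a_j$. Training with weight decay is therefore the problem
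$$p_m:=\min_{a_j\in\mathbb R^n,\ v_j\in\mathbb R^c}\ \mathcal L\Big(\sum_{j=1}^m\sigma(a_j)v_j^\top,\,Y\Big)+\frac\beta2\sum_{j=1}^m\big(\|a_j\|^2+\|v_j\|^2\big).\tag{1}$$

### 2.1 The Convex Problem and Its Dual Norm

Following Sahiner et al. (2021), define
$$\|Z\|_\sigma:=\min\Big\{\sum_j\|a_j\|\|v_j\|:\ Z=\sum_j\sigma(a_j)v_j^\top\Big\}.$$
This is a norm. Its unit ball is the convex hull of the compact symmetric set $\{\sigma(a)v^\top:\|a\|,\|v\|\le1\}$. By Carathéodory's theorem, the minimum is attained with at most $nc+1$ terms.

Rescaling a neuron so that $\|a_j\|=\|v_j\|$ preserves its output and lowers its penalty to $\beta\|a_j\|\|v_j\|$. Hence
$$p_m\ \ge\ \min_Z\ \mathcal L(Z,Y)+\beta\|Z\|_\sigma,\tag{2}$$
with equality for $m\ge nc+1$.

For any vector $r$ we have $\langle r,\sigma(a)\rangle\le\langle r_++\alpha r_-,|a|\rangle$. Over the unit ball, the left side is therefore maximized by $a$ proportional to $r_+-\alpha r_-$, with value $(\|r_+\|^2+\alpha^2\|r_-\|^2)^{1/2}$. So the dual norm satisfies
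$$\big(\|R\|_\sigma^\circ\big)^2=\max_{\|v\|\le1}\ \frac{\|Rv\|^2}{\rho^2}+\frac{1-\alpha^2}{2}\,\Delta(Rv).\tag{3}$$

## 3 The Threshold for Whitened Data

We start with the algorithm. All proofs are in Appendix A.

**Theorem 3.1.** *Every matrix satisfies $\|Z\|_*\le\|Z\|_\sigma\le\rho\|Z\|_*$. For $m\ge2\min\{n,c\}$ and every $\varepsilon>0$, a network with objective at most $(\rho+\varepsilon)p_m$ can be found in polynomial time.*

The algorithm trains a linear network and replaces each singular direction by two neurons. It never searches for a factorization that suits the activation. The next result gives labels for which such a search would pay off fully if a hidden system of equations were nearly satisfiable, and would gain almost nothing otherwise.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is a polynomial-time map from Boolean formulas to pairs $(Y,\Lambda)$, where $Y$ is a $\pm1$ matrix and $\Lambda\ge1$ is polynomially bounded with $\Lambda^2$ rational, such that:*

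1. *If the formula is satisfiable, then $\|Y\|_\sigma\le(1+\varepsilon)\Lambda$.*
2. *Otherwise there is a matrix $R$ with $\|R\|^\circ_\sigma\le1$, $\ Y\circ R\ge0$ and $\langle R,Y\rangle\ge(1-\varepsilon)\rho\Lambda$.*

The sign condition on the dual certificate makes this a statement about classification. In case 2, every $Z$ with $Y\circ Z\ge1$ entrywise has $\|Z\|_\sigma\ge\langle R,Z\rangle\ge(1-\varepsilon)\rho\Lambda$. Thus the maximum margin is NP-hard to approximate within any constant below $\rho$. The same holds for regularized training.

**Theorem 3.3.** *Fix $\alpha$, $\beta$, one of the three losses, and $\varepsilon\in(0,\rho-1)$. For every choice of width $m\ge2n$, including unlimited width, it is NP-hard to approximate $p_m$ within a factor $\rho-\varepsilon$. This holds even when $c\le n^\varepsilon$.*

The theorem concerns the optimal value, so it applies both to training algorithms and to relaxations. Unless P = NP, no polynomial-time relaxation has a better worst-case constant than the nuclear norm. This includes the copositive relaxation of Sahiner et al. (2021).

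## 4 Other Architectures

### 4.1 Batch Normalization

Normalization removes the need for whitening. We use the full-batch model of Ergen et al. (2022). With $C:=I_n-\mathbf 1\mathbf 1^\top/n$, let
$$\mathrm{BN}_{\gamma,b}(g):=\gamma\,\frac{Cg}{\|Cg\|}+b\,\frac{\mathbf 1}{\sqrt n},$$
where the first term is zero if $Cg=0$. A network of depth $D$ computes $H_0=X$ and $H_l=\sigma(\mathrm{BN}(H_{l-1}W_l))$ for $1\le l<D$, and outputs $H_{D-1}W_D$. Each hidden layer has $m$ columns, each with its own $\gamma$ and $b$. The objective is the loss plus $\beta/2$ times the squared norm of all parameters.

**Theorem 4.1.** *Let $m\ge2n$. Suppose that $D\ge3$ is fixed and the rows of $X$ are distinct, or that $D=2$ and they are affinely independent. Then the infimum of the objective equals $p_m$. For rational $X$, a network within a factor $\rho+\varepsilon$ of the infimum can be found in polynomial time. Approximating the infimum within $\rho-\varepsilon$ is NP-hard, for every polynomial-time computable sequence of such input matrices with $n=2,3,\dots$ rows.*

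The reduction chooses only the labels. No assumption on the inputs, and no increase in width or fixed depth, lowers the threshold.

### 4.2 Self-Attention

Consider the multi-head model $\sum_j\sigma(XW_{1j}X^\top)XW_{2j}$ of Sahiner et al. (2022), with weight decay on all $W_{1j}$ and $W_{2j}$. Here the rows of $X$ are the tokens of one sequence, and each token has $c$ labels.

**Corollary 4.2.** *For $n$ orthonormal tokens and $h\ge2$ heads, the optimal value is $p_{hn}$. Hence the approximation threshold is again $\rho$.*

## 5 Conclusion

When the last hidden layer is unconstrained by the inputs, polynomial-time training of multi-label ReLU networks has approximation threshold exactly $\sqrt2$, unless P = NP. The result concerns worst-case labels with a growing number of outputs, and the constants in the reduction are very large. The unnormalized models have no biases, and our batch normalization has no stabilizing constant. It remains to identify natural label distributions on which the factor can be beaten.

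# Appendix

## A Proofs

### A.1 Preliminaries

The reduction behind Theorem 3.2 has four steps.

1. Produce equations whose near-solutions, if they exist, can be sampled with known second moments.
2. Encode assignments as vectors divided into blocks. A satisfied equation gives a block with one positive entry.
3. Take tensor powers to get a subspace whose vectors are spread inside the blocks when there is no near-solution.
4. Embed each block so that single entries become almost nonnegative, spread vectors become balanced, and sign vectors remain sign vectors.

The four lemmas below carry out these steps. The only hardness result we use is the following.

**Theorem (Håstad, 2001).** *For every $\eta\in(0,1/4)$, given a list of equations $x_hx_ix_j=b$ over $\{\pm1\}$, each in three distinct variables, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\eta$ fraction, or every assignment satisfies at most a $1/2+\eta$ fraction.*

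**Lemma A.1.** *For every $\eta\in(0,1/6]$, it is NP-hard to distinguish the following cases for a list of $M$ such equations in variables $z_1,\dots,z_N$.*

- *YES: there is a random assignment $z$ that always violates at most $\eta M$ equations and has $\mathbb Ez_i=0$ and $\mathbb Ez_iz_j=0$ for all $i\ne j$.*
- *NO: every assignment violates at least $M/21$ equations.*

*Proof.* Start from Håstad's instance. The new variables are $z_{s,U}$, where $s\in\{1,2,3\}$ and $U$ is a nonempty set of old indices. Replace each equation $x_hx_ix_j=b$ by the seven equations
$$z_{s,\{h\}}z_{s,\{i\}}z_{s,\{h,i\}}=1,\qquad z_{s,\{h,i\}}z_{s,\{j\}}z_{s,\{h,i,j\}}=1\qquad(s=1,2,3),$$
$$z_{1,\{h,i,j\}}z_{2,\{h,i,j\}}z_{3,\{h,i,j\}}=b.$$
Keep only the variables that occur. If $z$ satisfies all seven, then $x_i:=\prod_s z_{s,\{i\}}$ satisfies the old equation. In Håstad's second case at least a third of the old equations fail, which gives NO.

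In the first case, let $x$ be the good assignment. Draw $x^1,x^2$ independently and uniformly, put $x^3:=x\circ x^1\circ x^2$, and set $z_{s,U}:=\prod_{i\in U}x^s_i$. Only the seventh equation can fail, and only where $x$ fails. Any two of $x^1,x^2,x^3$ are independent and uniform, which gives the moment conditions. ∎

Fix such a system, and let $d_i\ge1$ be the number of equations containing $z_i$, so that $\sum_id_i=3M$. Index $\mathbb R^{4M}$ by pairs $(e,\xi)$, where $e$ is an equation and $\xi$ is one of its four satisfying assignments. The coordinates with a given $e$ form a *block*. Let $T:\mathbb R^{4M}\to\mathbb R^M$ sum each block. Define
$$w_0(e,\xi):=1,\qquad w_i(e,\xi):=\begin{cases}\xi_i&i\in e,\\0&i\notin e\end{cases}\qquad(1\le i\le N).$$
On each block, $w_0$ and the three nonzero $w_i$ are orthogonal. Hence $w_0,\dots,w_N$ are orthogonal, with $\|w_0\|^2=4M$, $\|w_i\|^2=4d_i$ and $\sum_{i\ge0}\|w_i\|^2=16M$. Let $P_0$ be the orthogonal projection onto $w_0$, and $P_1$ that onto the span of $w_1,\dots,w_N$. Put $\zeta:=1/504$ and $\tau:=\zeta/2$.

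**Lemma A.2.** *In the NO case there is an entrywise nonnegative matrix $G$ such that*
$$G^\top G\succeq(1+2\tau)P_0+(1-2\tau/3)P_1,\qquad \|Gu\|^2\le(1-\tau\zeta)\|Tu\|^2\quad\text{for all }u\ge0.$$

*Proof.* Consider the quadratic form
$$Q(u):=\frac16\sum_{i=1}^N\sum_{b=\pm1}\frac1{d_i}\Big(\sum_{(e,\xi):\,i\in e,\ \xi_i=b}u(e,\xi)\Big)^2+\frac{\langle w_0,u\rangle^2}{2M}.$$
It is a sum of squares of linear forms with nonnegative coefficients. So $(1-\tau)\|u\|^2+\tau Q(u)=\|Gu\|^2$ for some $G\ge0$. With $\mu:=Tu$,
$$Q(u)=\frac1{12}\sum_{i=1}^N\frac{(\sum_{e\ni i}\mu_e)^2}{d_i}+\frac1{12}\sum_{i=1}^N\frac{\langle w_i,u\rangle^2}{d_i}+\frac{\langle w_0,u\rangle^2}{2M}.\tag{4}$$
By Cauchy–Schwarz, the first term is at least $(3\langle w_0,u\rangle)^2/(36M)=\|P_0u\|^2$. The other two equal $\|P_1u\|^2/3$ and $2\|P_0u\|^2$. This proves the first claim.

For $u\ge0$ we have $\|u\|\le\|\mu\|$, so it remains to show $Q(u)\le(1-\zeta)\|\mu\|^2$. For fixed $\mu$, the vector $u$ ranges over a product of simplices. Since $Q$ is convex, we may assume that block $e$ puts all its mass on one assignment $\xi^e$. Normalize $\|\mu\|^2=M$. Let $\bar\mu$ be the mean of the $\mu_e$, and let $\nu:=1-\bar\mu^2$ be their variance.

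Put $y_i:=\langle w_i,u\rangle/d_i$, which is the mean of $\mu_e\xi_i^e$ over $e\ni i$. Let $z_i$ be its sign, with ties broken arbitrarily. Let $F$ be the set of equations violated by $z$, and put $\varphi:=M^{-1}\sum_{e\in F}\mu_e^2$. Each $e\in F$ contains an $i$ with $\xi^e_i\ne z_i$, and for this $i$ we have $(\mu_e\xi_i^e-y_i)^2\ge\mu_e^2$. Therefore
$$3M-\sum_id_iy_i^2=\sum_i\sum_{e\ni i}(\mu_e\xi^e_i-y_i)^2\ge M\varphi.$$
The first term of (4) is at most $M/4$ by Cauchy–Schwarz. It follows that
$$\frac{Q(u)}M\le\frac14+\frac{3-\varphi}{12}+\frac{1-\nu}2=1-\frac\varphi{12}-\frac\nu2.$$
Summing $\bar\mu^2\le2\mu_e^2+2(\mu_e-\bar\mu)^2$ over $F$ gives $(1-\nu)/21\le2\varphi+2\nu$. Hence $1\le42\varphi+43\nu\le504(\varphi/12+\nu/2)$, as required. ∎

Now take $k$-th tensor powers. The space $(\mathbb R^{4M})^{\otimes k}$ has $M^k$ blocks, indexed by $\mathbf e=(e_1,\dots,e_k)$, each of size $B:=4^k$. For $\mathbf i\in\{0,\dots,N\}^k$, put
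$$w_{\mathbf i}:=w_{i_1}\otimes\dots\otimes w_{i_k},\qquad N_{\mathbf i}:=\|w_{\mathbf i}\|^2.$$
These vectors are orthogonal, and each block of $w_{\mathbf i}$ is either zero or a sign vector. Call $\mathbf i$ *typical* if it has at least $(1/4-\zeta/18)k$ zeros. Let $\mathcal V$ be the span of the typical $w_{\mathbf i}$, and set $\delta:=e^{-\zeta^2k/162}$.

Under the product distribution $N_{\mathbf i}/(16M)^k$, each index is zero with probability $1/4$. Hoeffding's inequality gives
$$(1-\delta)(16M)^k\le\sum_{\mathbf i\text{ typical}}N_{\mathbf i}\le(16M)^k.\tag{5}$$

**Lemma A.3.** *In the NO case, every $v\in\mathcal V$, with blocks $v_{\mathbf e}$, satisfies $\sum_{\mathbf e}\|v_{\mathbf e}\|_\infty^2\le\delta\|v\|^2$.*

*Proof.* For $u\ge0$, the tensor $(T^{\otimes(j-1)}\otimes I\otimes G^{\otimes(k-j)})u$ is nonnegative. Apply Lemma A.2 to each of its fibers in position $j$, for $j=1,\dots,k$ in turn. This gives $\|G^{\otimes k}u\|^2\le e^{-\tau\zeta k}\|T^{\otimes k}u\|^2$. If $u$ has arbitrary signs and at most one nonzero entry per block, then applying this to $|u|$ gives
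$$\|G^{\otimes k}u\|^2\le\big\|G^{\otimes k}|u|\big\|^2\le e^{-\tau\zeta k}\|u\|^2.\tag{6}$$

Tensor powers preserve the order of positive semidefinite matrices. So $(G^\top G)^{\otimes k}$ dominates $((1+2\tau)P_0+(1-2\tau/3)P_1)^{\otimes k}$. Each typical $w_{\mathbf i}$ is an eigenvector of the latter. The logarithm of its eigenvalue, divided by $k$, is at least
$$\frac14\log(1+2\tau)+\frac34\log\Big(1-\frac{2\tau}3\Big)-\frac\zeta{18}\log\frac{1+2\tau}{1-2\tau/3}\ \ge\ -\frac{4\tau^2}3-\frac{\tau\zeta}6\ =\ -\frac56\tau\zeta.$$
Here we used $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, and bounded the last logarithm by $3\tau$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For $u$ as in (6), we obtain $\|\Pi u\|^2\le e^{-\tau\zeta k/6}\|u\|^2\le\delta\|u\|^2$. Finally, let $u$ keep one entry of largest magnitude from each block of $v$. Then $\|u\|^2=\langle u,v\rangle=\langle\Pi u,v\rangle\le\sqrt\delta\,\|u\|\|v\|$. ∎

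We next define the embedding of one block. Let $q=2^r\ge4$ and let $k$ be a positive multiple of $r$. Put $\mathcal Y:=\mathbb F_2^{2k}\setminus\{0\}$ and $K:=|\mathcal Y|=B-1\ge q$. View $\mathbb F_2^{2k}$ as a vector space over $\mathbb F_q$. Its one-dimensional subspaces partition $\mathcal Y$ into $K/(q-1)$ *groups*, each an $\mathbb F_2$-subspace of size $q$ with zero removed.

A sample $\omega$ consists of the following independent uniform choices:

- a matrix $A\in GL_{2k}(\mathbb F_2)$, which we apply to the partition;
- for each resulting group $g$, a position $l_g\in[B]$ and a vector $x_g\in\mathbb F_2^{2k}$.

Let $\Omega$ be the finite set of all samples. For $a\in\mathbb R^B\otimes\mathbb R^{\mathcal Y}$, define
$$S_a(\omega):=\sum_g\sum_{y\in g}a(l_g,y)\,(-1)^{x_g\cdot y},\qquad Ja:=\frac{S_a}{\kappa}\in\mathbb R^\Omega,\qquad\kappa:=\sqrt{|\Omega|/B}.$$
For $x\in\mathbb F_2^{2k}$, let $\chi_x\in\mathbb R^{\mathcal Y}$ be the unit vector with entries $(-1)^{x\cdot y}/\sqrt K$. We write $\mathrm e_l$ and $\mathrm e_y$ for coordinate vectors.

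**Lemma A.4.** *The map $J$ is a linear isometry with the following properties.*

1. *If $w\in\{\pm1\}^B$, then $\kappa J(w\otimes\mathrm e_y)\in\{\pm1\}^\Omega$ for every $y$.*
2. *For all $l$ and $x$, we have $\|(J(\mathrm e_l\otimes\chi_x))_-\|^2\le2/q$.*
3. *For all $a$,*
$$|\Delta(Ja)|\le\frac2q\|a\|^2+q^4\,\|a\|\Big(\sum_y\|a(\cdot,y)\|_\infty^2\Big)^{1/2}.$$

*Proof.* Given $A$ and the positions, the signs attached to distinct $y$ have mean zero and are uncorrelated. So, given $A$, the terms of $S_a$ are orthogonal, and the term of $y$ has variance $\|a(\cdot,y)\|^2/B$. Hence $\mathbb ES_a^2=\|a\|^2/B$, and $J$ is an isometry.

In part 1, the sum $S_a$ has exactly one nonzero term, and that term is $\pm1$.

For part 2, take $a=\sqrt K\,\mathrm e_l\otimes\chi_x$, so that $\mathbb ES_a^2=K/B$. A group with $l_g\ne l$ contributes zero. A group with $l_g=l$ contributes $\sum_{y\in g}(-1)^{(x+x_g)\cdot y}$, which is $q-1$ or $-1$. So $(S_a)_-$ is at most the number of groups with $l_g=l$. This number is binomial with mean $\lambda=K/((q-1)B)\le1/3$. Therefore
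$$\frac{\mathbb E(S_a)_-^2}{\mathbb ES_a^2}\le\frac{\lambda+\lambda^2}{(q-1)\lambda}\le\frac2q.$$

For part 3, normalize $\|a\|^2=B$ and write $S=S_a$, so that $\mathbb ES^2=1$. Put $\phi(s):=s|s|$ and $\vartheta:=B^{-1}\sum_y\|a(\cdot,y)\|_\infty^2$. Since $\Delta(Ja)=B\,\mathbb E\phi(S)$, we must show
$$|\mathbb E\phi(S)|\le2/q+q^4\sqrt\vartheta.$$

Call $y$ *heavy* if $\|a(\cdot,y)\|_\infty>q^{-3}$. There are at most $\vartheta Bq^6$ heavy points. Call $y$ *crowded* if its group contains a heavy point other than $y$. This event depends only on $A$. The group $GL_{2k}(\mathbb F_2)$ acts transitively on ordered pairs of distinct nonzero vectors. So two given points share a group with probability $(q-2)/(B-2)\le q/B$, and each $y$ is crowded with probability at most $\vartheta q^7$.

Let $S'$ be $S$ with the crowded terms removed. By orthogonality, $\mathbb E[S'^2\mid A]\le1$ and $\mathbb E(S-S')^2\le\vartheta q^7$. Since $|\phi(s)-\phi(s')|\le|s-s'|(|s|+|s'|)$,
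$$|\mathbb E\phi(S)-\mathbb E\phi(S')|\le2\sqrt{\vartheta q^7}\le q^4\sqrt\vartheta.\tag{7}$$

Now condition on $A$. Then $S'=\sum_gS_g$ is a sum of independent mean-zero variables, one per group. If $g$ has no heavy point, then $|S_g|\le q^{-2}$. Otherwise $S_g$ has at most one term, so its distribution is symmetric.

We finish with Lindeberg's replacement argument. Let $\tilde\phi$ be the odd function with $\tilde\phi'(0)=0$ and $\tilde\phi''(s)=2\max\{-1,\min\{1,qs\}\}$. Then $|\phi(s)-\tilde\phi(s)|\le|s|/q$, and $\tilde\phi''$ is $2q$-Lipschitz. Replace each $S_g$ by $-S_g$, one group at a time. For a symmetric $S_g$, this leaves the expectation of $\tilde\phi$ unchanged. For any other $S_g$, the first two moments are preserved. By Taylor's theorem, the expectation then changes by at most
$$\frac{2q}3\,\mathbb E|S_g|^3\le\frac2{3q}\,\mathbb ES_g^2.$$
Summing over groups gives $2|\mathbb E\tilde\phi(S')|=|\mathbb E\tilde\phi(S')-\mathbb E\tilde\phi(-S')|\le2/(3q)$. Hence $|\mathbb E\phi(S')|\le1/q+1/(3q)\le2/q$. Average over $A$ and apply (7). ∎

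### A.2 Proof of Theorem 3.1

Since $\|\sigma(a)\|\le\|a\|$, we have $\|Z\|_*\le\|Z\|_\sigma$. For a unit vector $u$, put $a:=u_+-\alpha u_-$ and $a':=u_--\alpha u_+$. Then
$$u=\frac{\sigma(a)-\sigma(a')}{1+\alpha^2},\qquad\frac{\|a\|+\|a'\|}{1+\alpha^2}\le\frac{\sqrt{2(1+\alpha^2)}}{1+\alpha^2}=\rho.$$
Applying this to the left singular vectors of $Z$ represents $Z$ with $2\operatorname{rank}Z$ neurons, at cost at most $\rho\|Z\|_*$.

By (2), $p_{\rm lin}:=\min_Z\mathcal L(Z,Y)+\beta\|Z\|_*$ is at most $p_m$. Its minimizers have norm at most $nc\,\ell(0)/\beta$. Also $p_{\rm lin}\ge\min\{\ell(1/2),\beta/2\}$, because either $Y_{11}Z_{11}<1/2$ or $\|Z\|_*\ge1/2$. The ellipsoid method therefore solves this convex program to any fixed relative accuracy in polynomial time. Converting its solution into neurons preserves the nonnegative loss and multiplies the penalty by at most $\rho$. Computing the singular value decomposition to polynomially many bits changes the objective negligibly. ∎

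### A.3 Proof of Theorem 3.2

**Construction.** Choose $q=2^r\ge25/\varepsilon^2$. Next choose a multiple $k$ of $r$ with $\delta\le q^{-10}$, and put $\eta:=1/(kq)$. These constants, and $|\Omega|$, depend only on $\varepsilon$. Reduce the formula to a system as in Lemma A.1.

Let $\mathbf J$ apply $J$ to each of the $M^k$ blocks. It is an isometry from $(\mathbb R^{4M})^{\otimes k}\otimes\mathbb R^{\mathcal Y}$ into $\mathbb R^{n_0}$, where $n_0=M^k|\Omega|=\kappa^2(4M)^k$. Define
$$\psi_{\mathbf i,y}:=\kappa\,\mathbf J(w_{\mathbf i}\otimes\mathrm e_y).$$
These vectors are orthogonal and have norms $\kappa\sqrt{N_{\mathbf i}}$. By Lemma A.4(1), their entries lie in $\{0,\pm1\}$, and their supports do not depend on $y$.

Let $\Psi$ be the matrix that contains the column $\psi_{\mathbf i,y}$ exactly $N_{\mathbf i}$ times, for every typical $\mathbf i$ and every $y$. It has $c\le K(16M)^k$ columns. The reduction outputs
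$$Y:=\Psi+|\Psi|-\mathbf 1\mathbf 1^\top,\qquad\Lambda:=\kappa K(16M)^k,$$
where $|\Psi|$ is taken entrywise. Thus $Y$ is $\Psi$ with its zeros replaced by $-1$. The construction takes polynomial time.

Let $\hat\psi_{\mathbf i,y}$ be $\psi_{\mathbf i,y}$ normalized to unit length. Let $\hat c_{\mathbf i,y}\in\mathbb R^c$ be the normalized indicator of its copies. Then
$$\Psi=\kappa\sum_{\mathbf i\text{ typical},\,y}N_{\mathbf i}\,\hat\psi_{\mathbf i,y}\hat c_{\mathbf i,y}^\top,\qquad\text{and we set}\qquad R_0:=\sum_{\mathbf i\text{ typical},\,y}\hat\psi_{\mathbf i,y}\hat c_{\mathbf i,y}^\top.$$
The matrix $R_0$ has operator norm one, and it is obtained from $\Psi$ by scaling columns by positive numbers.

**The YES case.** For an assignment $z$, put
$$u_z:=\frac1{4\sqrt M}\Big(w_0+\sum_{i=1}^Nz_iw_i\Big).$$
Every block of $u_z$ has squared norm $1/M$. If $z$ satisfies $e$, then block $e$ is $M^{-1/2}$ times a coordinate vector. Indeed, $1+\sum_{i\in e}z_i\xi_i$ equals $4$ when $\xi$ agrees with $z$, and $0$ for the other three satisfying assignments.

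Draw $z^1,\dots,z^k$ independently from the distribution of Lemma A.1, and draw $x\in\mathbb F_2^{2k}$ uniformly. Consider the random unit vector
$$f:=\mathbf J(u_{z^1}\otimes\dots\otimes u_{z^k}\otimes\chi_x).$$
The moment conditions give $\mathbb E\,u_zu_z^\top=(16M)^{-1}\sum_{i\ge0}w_iw_i^\top$, and we have $\mathbb E\,\chi_x\chi_x^\top=I/K$. Hence
$$\mathbb E\,ff^\top=\frac1{K(16M)^k}\sum_{\text{all }\mathbf i,\,y}N_{\mathbf i}\,\hat\psi_{\mathbf i,y}\hat\psi_{\mathbf i,y}^\top,\qquad\text{so}\qquad\Psi=\Lambda\,\mathbb E\big[f\,(R_0^\top f)^\top\big].\tag{8}$$

Each realization of $f$ is almost nonnegative. The blocks $\mathbf e$ in which some $z^j$ violates $e_j$ have total squared norm at most $k\eta=1/q$. Every other block has the form $M^{-k/2}J(\mathrm e_l\otimes\chi_x)$. Lemma A.4(2) therefore gives $\|f_-\|^2\le3/q$.

For $h\ge0$ we have $\sigma(h)=h$, so $\|hv^\top\|_\sigma\le\|h\|\|v\|$. Splitting $f=f_+-f_-$ in (8) yields
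$$\|\Psi\|_\sigma\le\Lambda\big(1+\sqrt{3/q}\big).$$
The two remaining terms of $Y$ are cheap. For each typical $\mathbf i$, the corresponding $KN_{\mathbf i}$ columns of $|\Psi|$ are equal and nonnegative. By (5),
$$\big\||\Psi|\big\|_\sigma\le\sum_{\mathbf i\text{ typical}}\kappa\sqrt{N_{\mathbf i}}\sqrt{KN_{\mathbf i}}\le\frac\Lambda{\sqrt K},\qquad\|\mathbf 1\mathbf 1^\top\|_\sigma\le\sqrt{n_0c}\le\frac\Lambda{\sqrt K}.$$
Since $K\ge q$, we conclude that $\|Y\|_\sigma\le(1+4/\sqrt q)\Lambda\le(1+\varepsilon)\Lambda$.

**The NO case.** For $\|v\|\le1$, we have $R_0v=\mathbf Ja$ for some $a\in\mathcal V\otimes\mathbb R^{\mathcal Y}$ with $\|a\|\le1$. For each fixed $y$, the slice of $a$ lies in $\mathcal V$. Lemma A.3 gives $\sum_{\mathbf e,y}\|a_{\mathbf e}(\cdot,y)\|_\infty^2\le\delta$. Summing Lemma A.4(3) over blocks and using Cauchy–Schwarz,
$$|\Delta(R_0v)|\le2/q+q^4\sqrt\delta\le3/q.$$
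By (3) and $\rho^2\le2$, it follows that $\|R_0\|_\sigma^\circ\le\rho^{-1}\sqrt{1+3/q}$.

Wherever $R_0$ is nonzero, $Y$ equals $\Psi$ and has the sign of $R_0$. So $Y\circ R_0\ge0$, and by (5),
$$\langle R_0,Y\rangle=\langle R_0,\Psi\rangle=\kappa K\sum_{\mathbf i\text{ typical}}N_{\mathbf i}\ge(1-\delta)\Lambda.$$
The matrix $R:=\rho R_0/\sqrt{1+3/q}$ has the required properties, because $(1-\delta)/\sqrt{1+3/q}\ge1-3/q\ge1-\varepsilon$. ∎

### A.4 Proof of Theorem 3.3

Apply Theorem 3.2 with a small constant $\epsilon>0$, obtaining $Y\in\{\pm1\}^{n_0\times c}$ and $\Lambda$. The training labels are $t$ copies of $Y$ stacked vertically, so $n=tn_0$. We choose $t$ and a margin $\theta>0$ such that $\ell$ is nonincreasing on $(-\infty,\theta]$ and, with $\Theta:=\beta\theta\sqrt t\,\Lambda$,
$$tn_0c\,\ell(\theta)\le\epsilon\Theta,\qquad t\,\ell((1-\epsilon)\theta)\ge2\Theta.\tag{9}$$

For the squared and hinge losses, take $\theta=1$. The first inequality is then trivial, and the second holds once $\sqrt t\ge2\beta\Lambda/\ell(1-\epsilon)$.

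For the logistic loss, take $\theta=(\log t)/(2-\epsilon)$. Since $e^{-s}/2\le\ell(s)\le e^{-s}$ for $s\ge0$, it suffices that
$$e^{\epsilon\theta/2}\ge\max\Big\{\frac{n_0c}{\epsilon\beta\theta\Lambda},\ 4\beta\theta\Lambda\Big\}.$$
The left side is at least $t^{\epsilon/4}$.

In each case, (9) holds for all $t$ above some polynomial in the size of the formula. We take such a polynomial $t$ that also satisfies $t\ge c^{1/\varepsilon}$. Then $c\le n^\varepsilon$ and $m\ge2n\ge n_0c+1$.

Suppose the formula is satisfiable. Take an optimal decomposition of $\theta Y$ with at most $n_0c+1$ terms, and stack $t$ copies of each $a_j$. This network has all margins equal to $\theta$. After rescaling its neurons,
$$p_m\le tn_0c\,\ell(\theta)+\beta\theta\sqrt t\,\|Y\|_\sigma\le(1+2\epsilon)\Theta.$$

Suppose the formula is unsatisfiable. Let $Z\in\mathbb R^{n\times c}$ be arbitrary, and let $\bar Z\in\mathbb R^{n_0\times c}$ be the average of its $t$ parts. If some entry of $Y\circ\bar Z$ is below $(1-\epsilon)\theta$, then Jensen's inequality and (9) show that the loss is at least $2\Theta$. Otherwise, let $R_t$ consist of $t$ stacked copies of $R/\sqrt t$. By (3), $\|R_t\|_\sigma^\circ=\|R\|_\sigma^\circ\le1$. Using $Y\circ R\ge0$,
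$$\beta\|Z\|_\sigma\ge\beta\langle R_t,Z\rangle=\beta\sqrt t\,\langle R,\bar Z\rangle\ge\beta\sqrt t\,(1-\epsilon)\theta\,\langle R,Y\rangle\ge(1-\epsilon)^2\rho\,\Theta.$$
By (2), $p_m\ge(1-\epsilon)^2\rho\,\Theta$ at every width.

The ratio $(1-\epsilon)^2\rho/(1+2\epsilon)$ between the two cases exceeds $\rho-\varepsilon$ when $\epsilon$ is small enough. ∎

### A.5 Proof of Theorem 4.1

We use the scale invariance of batch normalization, as in Ergen et al. (2022). Each column of the last hidden layer is $\sigma(a_j)$ for a vector with $\|a_j\|^2\le\gamma_j^2+b_j^2$. Dropping all penalties except those on these $\gamma_j,b_j$ and on $W_D$ shows that the objective is at least $p_m$.

For the converse, we first arrange that $CH_{D-2}$ has range $\mathbf 1^\perp$. When $D=2$, this is affine independence. When $D\ge3$, choose $w$ such that $Xw$ has distinct entries. One of the vectors $(1,s,\dots,s^{d-1})$ with $s\in\{1,\dots,n^2d\}$ works. Put $g:=CXw/\|CXw\|$, order the samples so that $g$ is increasing, and pick thresholds
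$$\theta_0<g_1<\theta_1<\dots<\theta_{n-1}<g_n.$$
Let the first hidden layer output the $n$ columns $\sigma(g-\theta_i\mathbf 1)$, and zeros elsewhere. The first column is $g-\theta_0\mathbf 1$, whose normalization is again $g$. So every layer up to $D-2$ can reproduce the same columns. Since $\sigma(s)=\alpha s+(1-\alpha)s_+$, the span of these columns and $\mathbf 1$ contains every $(g-\theta_i\mathbf 1)_+$. These vectors form a triangular basis of $\mathbb R^n$, which proves the range condition.

Given any feasible point of (1), solve $CH_{D-2}w_j=Ca_j$, and set $\gamma_j=\|Ca_j\|$ and $b_j=\mathbf 1^\top a_j/\sqrt n$. The last hidden layer then outputs $\sigma(a_j)$, with $\gamma_j^2+b_j^2=\|a_j\|^2$. Use the $v_j$ as output weights.

Finally, multiply $W_1,\dots,W_{D-1}$ and the normalization parameters of the earlier layers by a small positive number. The output is unchanged, and their penalty becomes arbitrarily small. So the infimum is $p_m$.

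This conversion uses only linear algebra and square roots, and polynomially many bits suffice for it. Theorems 3.1 and 3.3 now give the two remaining claims, since $p_m$ does not depend on $X$. ∎

### A.6 Proof of Corollary 4.2

Put $A_j:=XW_{1j}X^\top\in\mathbb R^{n\times n}$ and $V_j:=XW_{2j}\in\mathbb R^{n\times c}$. Since $XX^\top=I_n$, these maps do not increase Frobenius norms. Every pair $(A_j,V_j)$ is realized with equal norms by $W_{1j}=X^\top A_jX$ and $W_{2j}=X^\top V_j$. The head $\sigma(A_j)V_j$ is a sum of $n$ neurons, one for each column of $A_j$. Training is therefore problem (1) with $m=hn\ge2n$, and Theorems 3.1 and 3.3 apply. ∎
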